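# Prioritized Skylines over Acyclic Joins: Tight Size Bounds and Tractability Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *p-skyline query* returns the best tuples of a relation under a preference in which some attributes have priority over others. That relation is often a join, which can be far larger than both the database and the set of best answers.

We introduce two integer parameters $\sigma\le\tau$ that measure how the priorities interact with a self-join-free join. For every fixed acyclic query, the largest number of distinct best preference vectors over databases of $N$ tuples is $\Theta(N^\tau)$. The best answers can be computed in time $\tilde O(N+N^\tau+\mathrm{OUT})$, where $\mathrm{OUT}$ is their number. When the query is part of the input, the best vectors for a class of acyclic queries can be computed in polynomial time if and only if $\tau$ is bounded. These results are unconditional.

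The parameter $\sigma$ governs output-sensitive evaluation. Consider a recursively enumerable class of connected queries of bounded arity in which no join attribute has priority over another attribute. Unless FPT = W[1], the class can be evaluated in output-polynomial time if and only if its treewidth and $\sigma$ are bounded.

## 1 Introduction

Many of the things people choose between are combinations: a hotel and a flight, or a product, a supplier and a carrier. A database stores the parts, and a join produces the combinations. A preference query should return the best combinations without building all of them.

We study this task in the *p-skyline* framework of Mindolin and Chomicki [19]. There, a preference is composed from attribute orders by two operators. The operator $\otimes$ gives its arguments equal importance, and $\&$ gives priority to its left argument. Using only $\otimes$ yields the ordinary skyline [6].

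**Example 1.** Ann and Bob choose a trip from

$$\mathit{Hotel}(\mathit{city},\mathit{hprice},\mathit{stars})\bowtie \mathit{Flight}(\mathit{city},\mathit{fprice},\mathit{hours}).$$

Their preferences differ in one priority:

$$\begin{aligned}\text{Ann:}&\quad(\mathit{hprice}\ \&\ \mathit{fprice})\otimes(\mathit{stars}\ \&\ \mathit{hours}),\\ \text{Bob:}&\quad(\mathit{hprice}\ \&\ \mathit{fprice})\otimes(\mathit{hours}\ \&\ \mathit{stars}).\end{aligned}$$

Suppose there is one city, better hotels cost more, and faster flights cost more. Then every trip is a best trip for Ann, so her result has quadratic size.

On any database, a best trip for Bob uses a cheapest hotel or a fastest flight of its city. Otherwise, switching to both would improve it. Consequently, his best trips have only linearly many distinct preference vectors.

The two preferences are the same up to renaming attributes, and the join is the same. So the cost of a query depends on where the priorities lie in the join.

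We describe this dependence through *trade-offs*: connected parts of the join that have no single most important attribute. The parameter $\tau$ counts the trade-offs that can vary independently among the best answers. The parameter $\sigma$ counts those that can do so at the same level of importance. We call the set of preference vectors of the best answers the *front*, and prove the following for self-join-free queries.

- For every fixed acyclic query, the worst-case size of the front is $\Theta(N^\tau)$. The front can be computed in time $\tilde O(N+N^\tau)$, which is worst-case optimal up to logarithmic factors (Theorems 2 and 4).
- For every class of acyclic queries, polynomial front size, polynomial-time computation of the front, and bounded $\tau$ are equivalent (Corollary 1).
- Acyclic queries with bounded $\sigma$ can be evaluated in time polynomial in the input and the output, for any number of relations and attributes (Theorem 5).

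The remaining results concern connected queries in which no join attribute has priority over another attribute. The latter condition holds for all ordinary skylines, and for all p-skylines whose join keys carry no preference.

- Unless FPT = W[1], a recursively enumerable class of such queries of bounded arity has an output-polynomial algorithm exactly when its treewidth and $\sigma$ are bounded (Theorem 6).
- Unless triangles can be detected in time almost linear in the number of edges, a fixed acyclic query of this kind can be evaluated in time $\tilde O(N+\mathrm{OUT})$ exactly when $\tau\le1$ (Corollary 2).

These are counterparts, for preference queries, of the size bounds [2], worst-case optimal algorithms [20] and tractability classification [12] known for ordinary joins. The evaluation of p-skyline queries was left open in [19] and was treated for a single table in [18]. We know of no earlier results of the above kinds for joins, even for ordinary skylines.

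Section 2 fixes the notation. Section 3 defines the two parameters and bounds the size of the front. Section 4 gives the algorithms and the hardness results. Sections 5 and 6 discuss related work and open problems. Proofs are collected in the Appendix.

## 2 Basic notations

### 2.1 p-skyline relations

Let $\mathcal A$ be a finite set of attributes with rational values. Let $P\subseteq\mathcal A$ be a nonempty set of *preference attributes*, on which larger values are better. The *vector* of a tuple is its restriction to $P$.

A *p-expression* combines the members of $P$ with $\otimes$ and $\&$, using each member once. Its *p-graph* $\Gamma$ has an edge $A\to B$ when $A$ precedes $B$ in the syntax tree and their least common ancestor is labeled $\&$ [19, Proposition 4]. We then say that $A$ is *above* $B$, or an *ancestor* of $B$.

By [19, Theorem 2], $\Gamma$ is a strict partial order with the following property.

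**Envelope.** If $A,A',B,B'$ are distinct and $A\to B$, $A'\to B$, $A'\to B'$, then $A'\to A$ or $A\to B'$ or $B'\to B$.

For $C\subseteq\mathcal A$, the set $Top(C)$ consists of the members of $C\cap P$ that have no ancestor in $C$. We call them the *tops* of $C$. Let $Diff(u,t)$ be the set of attributes on which $u$ and $t$ differ. Define

$$u\succeq t\quad\text{iff}\quad u.A>t.A\ \text{ for all }A\in Top(Diff(u,t)).$$

This condition depends only on the two vectors. We say that $u$ *dominates* $t$, written $u\succ t$, if $u\succeq t$ and the vectors differ. By [19, Theorem 5], this is the p-skyline relation of the expression. In particular, it is a strict partial order.

A linear order $\lambda$ on $P$ orders vectors lexicographically. A tuple is *$\lambda$-greatest* in a set if no member of the set has a lexicographically greater vector. The order $\lambda$ is a *linear extension* if every attribute comes after its ancestors. In that case, $u\succ t$ implies that $u$ is lexicographically greater than $t$.

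### 2.2 Joins

A *query* $q=(Q,\Gamma)$ consists of a p-graph and a natural join $Q=R_1\bowtie\dots\bowtie R_m$. The relation symbols are distinct, and their schemas are nonempty and cover $\mathcal A$. For a database $D$ with $N$ tuples, the members of $Q(D)$ are the *answers*.

An answer is *best* if no answer dominates it. The *winnow* is the set of best answers, and $\mathrm{OUT}$ is its size. The *front* $\mathrm{Fr}(D)$ is the set of their vectors. When $P=\mathcal A$, as in [19], the two sets coincide.

The *attribute graph* links two attributes if some schema contains both. Connectedness, components and treewidth refer to this graph. Two sets of attributes are *separated* if no schema meets both. A *join attribute* is one that occurs in at least two schemas.

A *decomposition of width $h$* is a tree $T$ whose nodes carry sets of attributes, called *bags*, such that:

- every schema is contained in a bag;
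- the bags containing any given attribute form a subtree;
- every bag is covered by at most $h$ schemas.

The query is *acyclic* if it has a decomposition of width 1. Such a decomposition can be found in polynomial time.

To obtain the *bag relation* of a node, join its covering relations, project on the bag, and keep the tuples that satisfy every relation whose schema lies in the bag. Each bag relation has at most $N^h$ tuples, and their join is $Q(D)$. This join is acyclic. Hence the Yannakakis algorithm [23] removes the tuples that occur in no answer, and lists the answers, in time near-linear in the bag relations and the output, up to factors polynomial in the query.

We write $\|D\|$ for the length of the whole input, including the query and its decomposition. The notation $\tilde O$ is used for fixed queries and hides polylogarithmic factors. All algorithms are deterministic and run on a RAM.

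## 3 Trade-offs in p-skyline joins

### 3.1 Cascades and level families

**Definition 1 (Trade-off).** A *trade-off* is a connected set of attributes with at least two tops.

Example 1 shows that two separated trade-offs need not vary independently. For Bob, a gain in either one excuses a loss in the other. The next definition excludes this.

**Definition 2 (Cascade, level family).** Let $C_1,\dots,C_k$ be pairwise separated connected sets. They form

- a *cascade* if each $C_i$ contains at least two tops of $C_i\cup\dots\cup C_k$;
- a *level family* if each $C_i$ contains at least two tops of $C_1\cup\dots\cup C_k$.

We write $\tau=\tau(q)$ for the greatest length of a cascade and $\sigma=\sigma(q)$ for the greatest size of a level family.

A level family is a cascade, so $0\le\sigma\le\tau\le m$. Both properties survive the deletion of members. Adding edges to $\Gamma$ can only remove tops, so extending a p-skyline relation, as the elicitation algorithm of [19] does, never increases either parameter.

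**Example 2.** Join the relations $R_i(K,A_i,B_i)$ for $i=1,\dots,m$, where $K\notin P$. A set containing $K$ meets every schema. Thus a cascade with at least two members consists of pairs $\{A_i,B_i\}$, which gives these values.

| Preference | $\tau$ | $\sigma$ |
|---|---|---|
| $A_1\otimes B_1\otimes\dots\otimes A_m\otimes B_m$ | $m$ | $m$ |
| $(A_1\,\&\cdots\&\,A_m)\otimes B_1\otimes\dots\otimes B_m$ | $m$ | $1$ |
| $(A_1\,\&\cdots\&\,A_m)\otimes(B_1\,\&\cdots\&\,B_m)$ | $m$ | $1$ |
| $(A_1\,\&\cdots\&\,A_m)\otimes(B_m\,\&\cdots\&\,B_1)$ | $1$ | $1$ |

For $m=2$, the last two rows are the preferences of Ann and Bob.

**Example 3.** Join the relations $R_i(K_{i-1},A_i,K_i)$ for $i=1,\dots,m$, and take the ordinary skyline on $A_1,\dots,A_m$. Every trade-off meets at least two schemas. The sets $\{A_{2j-1},K_{2j-1},A_{2j}\}$ form a level family. Hence $\tau=\sigma=\lfloor m/2\rfloor$.

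### 3.2 The size of the front

Our first theorem says that a best answer is determined, up to ties, by $\tau$ tuples and an order of the attributes.

**Theorem 1 (structure of best answers).** *Fix a decomposition of $q$. For every best answer $t$ there are a set $F$ of at most $\tau$ nodes and a linear order $\lambda$ on $P$ such that $t$ is $\lambda$-greatest among the answers that agree with it on the bags of $F$.*

Both $F$ and $\lambda$ depend on $t$, and $\lambda$ need not be a linear extension. Counting the possible choices gives the upper bound in the next theorem.

**Theorem 2 (size of the front).** *For a fixed query with a decomposition of width $h$, we have $|\mathrm{Fr}(D)|=O(N^{h\tau})$. For every query and every $N\ge m$, some database with at most $N$ tuples has a front of size $\lfloor N/m\rfloor^\tau$. In particular, the worst-case size for a fixed acyclic query is $\Theta(N^\tau)$.*

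The constant in this upper bound contains the factor $|P|!$. That leaves room for exponentially large fronts when the query grows, even with $\tau=1$. The next theorem rules this out. Its proof uses the Envelope property.

**Theorem 3 (uniform size bound).** *There is a function $c$ such that, for every query, every decomposition of width $h$ and every database whose bag relations have $M$ tuples in total,*

$$|\mathrm{Fr}(D)|\le (M+1)^{c(\tau)}\,|P|^{16h\tau^2}.$$

## 4 Evaluation of p-skyline joins

We consider three problems.

**Problem FRONT.** *Given $q$ and $D$, compute $\mathrm{Fr}(D)$.*

**Problem WINNOW.** *Given $q$ and $D$, list the best answers.*

**Problem USEFUL.** *Given $q$, $D$ and a set of marked tuples in one relation, decide whether some best answer uses a marked tuple.*

The last problem arises when input tuples are to be discarded before the join. Its output is a single bit.

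### 4.1 Worst-case optimal evaluation

Theorem 1 supplies a small superset of the front, which can be filtered as a single table.

**Algorithm 1:** `evaluate`$(D)$

1. Consider every nonempty set $F$ of at most $\max(\tau,1)$ nodes and every linear order $\lambda$ on $P$. Root $T$ at a node of $F$.
2. Fix one bag tuple at each other node of $F$, in every possible way.
3. In one bottom-up pass, find the vector of the $\lambda$-greatest answers that extend each root tuple and the fixed tuples.
4. Return the vectors found that no other vector found dominates.

**Theorem 4 (fixed queries).** *Fix a query with a decomposition of width $h$, and let $k=\max(\tau,1)$. Then FRONT and USEFUL can be solved in time $\tilde O(N^{hk})$, and WINNOW in time $\tilde O(N^{hk}+\mathrm{OUT})$.*

For acyclic queries, Theorem 2 shows that the bound for FRONT is optimal up to logarithmic factors.

Consider the last row of Example 2. Its join can have $\Theta(N^m)$ tuples even after each relation is reduced to its best tuples for each value of $K$. The front is nevertheless computed in time $\tilde O(N)$.

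### 4.2 Output-sensitive evaluation

When $\tau$ is large, the front of a particular database may still be small. We therefore generate it one vector at a time. Let $S$ be the set of vectors found so far. An answer $t$ is *uncovered* if no $s\in S$ satisfies $s\succeq t$. The main task is to decide whether an uncovered answer exists.

A *hint* is a partial assignment of one of two kinds:

- a tuple of a bag relation;
- the restriction of a vector of $S$ to the ancestors of one attribute.

Fix a linear extension $\lambda$ and an integer $k\ge\sigma$.

**Algorithm 2:** `uncovered`$(D,S)$

For every set of at most $36k$ hints:

1. Let $D'$ consist of the tuples of $D$ that agree with the hints. If $Q(D')$ is empty, skip this set.
2. Scan $P$ in the order $\lambda$. *Select* the current attribute $A$ if all its ancestors have been selected and their values agree with a single vector of $S$. In that case, fix $A$ to its largest value in $Q(D')$ and restrict $D'$ accordingly.
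3. Take any answer in $Q(D')$. If it is uncovered, return *true*.

If no set of hints succeeds, return *false*.

A hint of the second kind can fix many attributes at once. We show that $O(\sigma)$ hints remove every trade-off that could mislead the greedy scan.

**Theorem 5 (output-sensitive evaluation).** *Given a query, a decomposition of width $h$ and an integer $k\ge\sigma$, FRONT can be solved in time $(\|D\|^h+|\mathrm{Fr}(D)|)^{O(k+1)}$ and WINNOW in time $(\|D\|^h+\mathrm{OUT})^{O(k+1)}$. The hidden constants are absolute.*

Together with the size bounds, this gives an unconditional classification.

**Corollary 1 (polynomial time).** *For every class of acyclic queries, the following are equivalent:*

1. *$\tau$ is bounded on the class;*
2. *the size of the front is bounded by a polynomial in $\|D\|$;*
3. *FRONT can be solved in polynomial time.*

### 4.3 Hard queries

The converse of Theorem 5 needs a restriction.

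**Definition 3 (Transparent query).** A query is *transparent* if no join attribute is above another attribute.

Ordinary skyline queries are transparent. So are queries whose join attributes lie outside $P$.

Transparency also covers preferences given by scores with ties. Suppose each $A\in P$ is compared through a score supplied with the data, and equal scores count as equal values. Store the scores in new relations $S_A(A,A^+)$ and move the preference to the attributes $A^+$. The resulting query is transparent, whatever $Q$ and $\Gamma$ are.

**Theorem 6 (output-polynomial time).** *Assume FPT $\ne$ W[1]. For every recursively enumerable class of connected transparent queries of bounded arity, the following are equivalent:*

1. *treewidth and $\sigma$ are both bounded on the class;*
2. *WINNOW can be solved in time $(\|D\|+\mathrm{OUT})^{O(1)}$;*
3. *WINNOW can be solved in time $f(q)\,(\|D\|+\mathrm{OUT})^{O(1)}$ for a computable function $f$.*

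Thus the first row of Example 2 is intractable in this sense, while the other three are tractable.

**Example 4.** Transparency cannot be dropped. In Example 2, make $K$ a preference attribute and use $K\,\&\,(A_1\otimes B_1\otimes\dots\otimes A_m\otimes B_m)$. Then $\sigma=m$. Yet the winnow is simply the product of the skylines of the relations at the largest common value of $K$.

Several hypotheses of fine-grained complexity, including the Exponential Time Hypothesis, were reported to be refuted in 2026. The assumption FPT $\ne$ W[1] is not known to be affected [17]. We state our results for fixed queries as reductions, which need no hypothesis.

An instance of *$k$-Orthogonal Vectors* consists of $k$ sets of $n$ vectors in $\{0,1\}^\delta$. It asks for one vector from each set such that no coordinate equals 1 in all of them.

**Theorem 7 (hardness of fixed queries).** *Fix a connected transparent query with $\tau\ge2$, and let $\alpha\ge1$.*

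1. *If WINNOW can be solved in time $O((N+\mathrm{OUT})^\alpha)$, then triangles in graphs with $e$ edges can be detected in time $O(e^\alpha)$.*
2. *If USEFUL can be solved in time $O(N^\alpha)$, then $\tau$-Orthogonal Vectors can be solved in time $O((n\delta)^\alpha)$.*

By the second part, lowering the exponent of Theorem 4 for USEFUL on any acyclic query of this kind would beat exhaustive search for $\tau$-Orthogonal Vectors. The first part and Theorem 4 give the following.

**Corollary 2 (near-linear time).** *Assume that, for some $\varepsilon>0$, triangles cannot be detected in time $O(e^{1+\varepsilon})$. For a fixed acyclic, connected, transparent query, WINNOW can be solved in time $\tilde O(N+\mathrm{OUT})$ if and only if $\tau\le1$.*

In Example 3, the boundary lies between three and four relations.

## 5 Related work

### 5.1 Preference queries

Skyline queries were introduced in [6]. The two composition operators come from Kießling [14], and the winnow operator from Chomicki [10]. Mindolin and Chomicki [19] developed p-graphs, the Envelope property and the dominance test on which all our proofs rest. Meneghetti et al. [18] gave an output-sensitive p-skyline algorithm for one table. To use it on a join, one must first materialize the join.

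The closest algorithmic work concerns *skyline joins*. Jin et al. [13] introduced the multi-relational skyline operator. Vlachou et al. [22] interleave the join with the skyline computation so that it can stop early, and prove their input-access strategy optimal. Bhattacharya and Teja [4] allow aggregation across relations. These papers develop pruning and access strategies for ordinary skylines. Our concern is the complexity as a function of the query.

### 5.2 Join evaluation

Atserias, Grohe and Marx [2] determined the worst-case size of a join. They also showed that polynomial size and polynomial-time evaluation coincide for classes of joins, and Corollary 1 is modeled on that result. Ngo et al. [20] gave worst-case optimal join algorithms. The necessity of bounded treewidth in Theorem 6 is due to Grohe [12]; the new part is the role of $\sigma$.

Dichotomies are also known for access to answers ranked lexicographically or by sums [8], and by minima or maxima [7]. Under these rankings all best answers are tied, so there are no trade-offs.

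### 5.3 Multiobjective optimization

Repeatedly searching the region not covered by known solutions is a standard method; see Klamroth, Lacour and Vanderpooten [15]. The outer loop of our output-sensitive algorithm follows it. The size of their description of that region has an exponent that grows with the number of objectives. Our exponent depends on $\sigma$ instead, which can equal 1 even with arbitrarily many equally important attributes.

Könen, Röglin and Stuck [16] compute Pareto sets over tree decompositions, in time that depends on the Pareto sets of the subproblems. Output-sensitive Pareto sums are studied in [11]. Both concern additive objectives, which we do not treat.

We borrow two further ideas. The piercing theorem used for Theorems 3 and 5 is due to Alon [1]. Encoding non-edges by boxes, as in the proof of Theorem 6, goes back to Chan's reduction for Klee's measure problem [9].

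## 6 Conclusion and future work

The parameter $\tau$ determines the worst-case size of the front of an acyclic p-skyline join and the time needed to compute it. For connected transparent queries of bounded arity, $\sigma$ and treewidth determine output-polynomial tractability, assuming FPT $\ne$ W[1]. Several questions remain.

First, our upper bounds hold without transparency, but our hardness results do not. An output-sensitive classification of all queries would have to account for cases such as Example 4.

Second, for cyclic joins Theorem 2 leaves a gap between the exponents $\tau$ and $h\tau$.

Third, the function $c$ in Theorem 3 comes from Ramsey's theorem, and the constant 36 in Algorithm 2 is large. We have not optimized either, nor implemented the algorithms.

## Appendix: Proofs

Besides Ramsey's theorem, we use three published results.

**Fact A [1].** Let $\mathcal H$ be a family of nonempty subgraphs of a tree, each with at most $d$ components. If at most $\nu$ members of $\mathcal H$ are pairwise vertex-disjoint, then some set of at most $2d^2\nu$ vertices meets every member.

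**Fact B (Sauer–Shelah lemma [21]).** Let $\mathcal B\subseteq\{0,1\}^n$. A set of coordinates is *shattered* if every pattern on it occurs in $\mathcal B$. If no set of more than $v$ coordinates is shattered, then $|\mathcal B|\le(n+1)^v$.

**Fact C [12].** For a recursively enumerable class of self-join-free joins of bounded arity and unbounded treewidth, deciding whether $Q(D)\neq\emptyset$ is W[1]-hard with parameter $Q$. The theorem in [12] concerns the treewidth of cores, and a self-join-free query is its own core.

For a set $F$ of nodes, a set of attributes is *$F$-free* if it meets no bag of $F$. For a connected set $C$, the nodes whose bags meet $C$ form a subtree $T(C)$. If $T(C)$ and $T(C')$ are disjoint, then $C$ and $C'$ are separated, because every schema lies in a bag.

**Lemma 1 (exchange).** *Let $t$ be an answer.*

1. *If $u$ is an answer and $C$ is a component of $Diff(u,t)$, then the tuple equal to $u$ on $C$ and to $t$ elsewhere is an answer.*
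2. *Let $C_1,\dots,C_k$ be pairwise separated, and let $u_i$ be answers with $Diff(u_i,t)\subseteq C_i$. Then the tuple equal to $u_i$ on each $C_i$ and to $t$ elsewhere is an answer.*

**Proof.** In part 1, a schema that meets $C$ has all its differing attributes in $C$. The new tuple therefore agrees with $u$ on that schema. It agrees with $t$ on every other schema. In part 2, each schema meets at most one $C_i$, so on it the new tuple agrees with $t$ or with one $u_i$. ∎

**Lemma 2 (piercing).** *If a family of connected sets has no $k+1$ pairwise separated members, then for some set $F$ of at most $k$ nodes no member is $F$-free.*

**Proof.** This is the usual greedy argument for subtrees. Root $T$, and choose a member $C$ for which the highest node $v$ of $T(C)$ is as deep as possible. Every subtree of the family that meets $T(C)$ contains $v$. Put $v$ in $F$, discard the members whose subtrees contain $v$, and repeat. The chosen members have disjoint subtrees, so there are at most $k$ rounds. ∎

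**Lemma 3 (shrinking).** *Let $U\subseteq P$ and $j\ge1$. A connected set with at least $j$ tops in $U$ contains a connected set with exactly $j$ tops in $U$.*

**Proof.** Take a minimal connected subset with at least $j$ tops in $U$. If it had more than $j$, we could delete a leaf of a spanning tree. This preserves connectedness and loses at most one top, contradicting minimality. ∎

Given an answer $t$, call an attribute $A$ *improvable in $C$* if some answer $u$ has $Diff(u,t)\subseteq C$ and $u.A>t.A$. By Lemma 1(1), an attribute improvable in a set is improvable in its own component of that set.

**Lemma 4.** *Let $t$ be best. Let $C_1,\dots,C_k$ be pairwise separated sets whose union $U$ meets $P$. Suppose every top of $U$ is improvable in the set $C_i$ that contains it. Then some $C_i$ contains two tops of $U$.*

**Proof.** Suppose each $C_i$ contains at most one. Choose an improvement for each top, and combine them by Lemma 1(2) into an answer $u$. Then $Top(U)\subseteq Diff(u,t)\subseteq U$, so $Top(Diff(u,t))=Top(U)$. On this nonempty set $u$ is better than $t$. Hence $u\succ t$, a contradiction. ∎

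A connected set is *active* for $t$ if it meets $P$ and each of its tops is improvable in it.

**Lemma 5.** *If $t$ is best, then for some set $F$ of at most $\tau$ nodes no active set is $F$-free.*

**Proof.** Take a nonempty family of pairwise separated active sets. A top of their union is a top of the member containing it, and so is improvable there. By Lemma 4, some member contains two tops of the union. Put this member first and repeat with the others. The result is a cascade, so the family has at most $\tau$ members. Now apply Lemma 2. ∎

### Proof of Theorem 1 (structure of best answers)

Take $F$ from Lemma 5, and let $Z$ be the set of attributes outside its bags. Begin $\lambda$ with the preference attributes in those bags.

While $Z$ meets $P$, choose a component of $Z$ that meets $P$. It is not active, so one of its tops $A$ is not improvable in it. Then $A$ is not improvable in $Z$ either. Append $A$ to $\lambda$ and remove it from $Z$.

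Let $u$ be an answer that agrees with $t$ on the bags of $F$ and has a different vector. Let $A$ be the first attribute of $\lambda$ on which they differ. When $A$ was chosen, $Z$ contained $Diff(u,t)$. Hence $u.A<t.A$. ∎

### Proof of Theorem 2 (size of the front)

By Theorem 1, a vector of the front is determined by $F$, $\lambda$, and one tuple from each bag relation of $F$. There are $O(1)$ choices of $F$ and $\lambda$, and at most $N^{h\tau}$ choices of tuples.

For the lower bound, take a cascade $C_1,\dots,C_\tau$. Choose distinct tops $A_i,B_i\in C_i$ of $C_i\cup\dots\cup C_\tau$, and let $n=\lfloor N/m\rfloor$. For $p\in\{1,\dots,n\}^\tau$, define a tuple $t_p$. It has value $-p_i$ on $B_i$, value $p_i$ on the rest of $C_i$, and value 0 outside the cascade.

Let each relation consist of the projections of these tuples. A schema meets at most one $C_i$, so each relation has at most $n$ tuples. Each $C_i$ is connected, so an answer encodes the same $p_i$ on all its attributes. The answers are therefore exactly the tuples $t_p$.

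Suppose $p$ and $p'$ first differ at position $i$. Then $Diff(t_p,t_{p'})$ contains $C_i$ and lies in $C_i\cup\dots\cup C_\tau$. Both $A_i$ and $B_i$ are among its tops, and they change in opposite directions. So all $n^\tau$ answers are best and have distinct vectors. ∎

### Proof of Theorem 3 (uniform size bound)

The plan is to fix a few more bags, after which only polynomially many orders behave differently.

**Lemma 6.** *There is a set $F_1$ of nodes, of size bounded by a function of $\tau$, such that every $F_1$-free connected set has at most two tops.*

**Proof.** By Lemmas 2 and 3, it suffices to bound the size of a family of pairwise separated connected sets with exactly three tops each. Write $Top(C_i)=\{X_i^1,X_i^2,X_i^3\}$. Color each pair $i<j$ by the pattern of edges of $\Gamma$ between these two triples. There are at most $2^{18}$ colors. If the family is large enough, Ramsey's theorem gives a subfamily $C_1,\dots,C_{\tau+3}$ in which all pairs have the same color.

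Call an index $r\in\{1,2,3\}$ *left-covered* if, for some $a$, we have $X_i^a\to X_j^r$ whenever $i<j$. Call it *right-covered* if, for some $b$, we have $X_j^b\to X_i^r$ whenever $i<j$.

We claim that no index is both. Otherwise,

$$X_1^a\to X_2^r,\qquad X_1^a\to X_3^r,\qquad X_3^b\to X_1^r,\qquad X_3^b\to X_2^r.$$

There is no edge $X_1^r\to X_2^r$. Since the colors agree, it would give $X_1^r\to X_3^r$ and hence $X_3^b\to X_3^r$, which is impossible for tops of $C_3$. In particular, $a\ne r$.

Apply Envelope to the distinct attributes $A=X_1^a$, $A'=X_3^b$, $B=X_2^r$ and $B'=X_1^r$. Each of its conclusions fails:

- $A'\to A$ would again give $X_3^b\to X_3^r$;
- $A\to B'$ would link two tops of $C_1$;
- $B'\to B$ has just been excluded.

This proves the claim. Therefore two of the three indices are not right-covered, or two are not left-covered.

Every preference attribute of $C_j$ is a top of $C_j$ or lies below one. So in the first case $C_1,\dots,C_{\tau+3}$ is a cascade, and in the second its reverse is. Both contradict the definition of $\tau$. ∎

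A trade-off is *simple* if it has exactly two tops, called its *ends*. Its *span* in a linear extension $\lambda$ is the closed interval of $\lambda$ between its ends. Call $\lambda$ *$F$-tame* if at most $8\tau$ simple $F$-free trade-offs have pairwise disjoint spans.

**Lemma 7.** *For every best answer $t$ there are a set $F\supseteq F_1$ with $|F|\le|F_1|+9\tau$ and an $F$-tame linear extension $\lambda$ such that $t$ is $\lambda$-greatest among the answers that agree with it on the bags of $F$.*

**Proof.** Take $F_2$ from Lemma 5. Let $Z$ be any $(F_1\cup F_2)$-free set that meets $P$. We claim that some top of $Z$ is not improvable in $Z$.

Otherwise, Lemma 4 applies to the components of $Z$, and one component contains two tops of $Z$. By Lemma 6, these are its only tops. Both are improvable in it, so it is active. This contradicts the choice of $F_2$.

Start with $Z$ equal to the set of attributes outside the bags of $F_1\cup F_2$. Repeatedly remove a top of $Z$ that is not improvable in $Z$. The order of removal respects $\Gamma$, so it extends to a linear extension $\lambda$ on all of $P$. As in the proof of Theorem 1, $t$ is $\lambda$-greatest among the answers that agree with it on these bags.

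Now form a tree from $T$ and a path that lists $P$ in the order $\lambda$, joined by one edge. Represent a simple trade-off $C$ by the union of $T(C)$ and its span. This subgraph has at most two components.

Suppose several such subgraphs are pairwise disjoint, and sort the trade-offs by their spans. They are separated. Every preference attribute of a later trade-off follows both ends of an earlier one in $\lambda$, so it is above neither. They thus form a cascade, and there are at most $\tau$ of them.

By Fact A, at most $8\tau$ vertices meet all the subgraphs. Let $F_3$ consist of those that lie in $T$, and put $F=F_1\cup F_2\cup F_3$. The span of every simple $F$-free trade-off contains one of the remaining vertices, so $\lambda$ is $F$-tame. Fixing the additional bags leaves $t$ $\lambda$-greatest. ∎

Fix $F\supseteq F_1$, and let $\Pi$ be the set of pairs of ends of simple $F$-free trade-offs. A linear extension *orients* each pair by saying which end comes first.

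**Lemma 8.** *Suppose the linear extensions $\lambda$ and $\lambda'$ orient $\Pi$ in the same way. Among the answers with given values on the bags of $F$, the $\lambda$-greatest and the $\lambda'$-greatest have the same vector.*

**Proof.** Let $t$ be $\lambda$-greatest and $u$ be $\lambda'$-greatest. Suppose a component $C$ of $Diff(u,t)$ meets $P$. It is $F$-free, so it has one top, or two tops that form a pair of $\Pi$. In either case, $\lambda$ and $\lambda'$ have the same first attribute $A$ in $C$.

By Lemma 1(1), we may give $t$ the values of $u$ on $C$. This cannot make it greater, so $t.A>u.A$. The symmetric argument gives $u.A>t.A$, a contradiction. ∎

**Lemma 9.** *The $F$-tame linear extensions induce at most $|P|^{16h\tau^2}$ orientations of $\Pi$.*

**Proof.** We have $|\Pi|+1\le|P|^2$. By Fact B, it suffices to show that a set $\Pi'\subseteq\Pi$ shattered by these orientations has at most $8h\tau^2$ members. Choose a simple $F$-free trade-off for each pair in $\Pi'$.

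*The pairs are disjoint.* Suppose $\{A,B\}$ and $\{A,B'\}$ are distinct members of $\Pi'$. The union of their trade-offs is connected, so it has at most two tops. Its tops are those of $\{A,B,B'\}$, and $A$ is incomparable to both $B$ and $B'$. Hence $B$ and $B'$ are comparable, say $B\to B'$. No linear extension then puts $B'$ before $A$ and $A$ before $B$. This contradicts shattering.

*The pairs can be ordered.* Draw an arc from one pair to another if an end of the first is above an end of the second. Suppose the arcs contain a simple directed cycle. Whenever the cycle enters and leaves a pair at different ends, orient that pair with the entry end first. No linear extension realizes this orientation, which again contradicts shattering.

We can therefore list the pairs so that no end of a later pair is above an end of an earlier one. In this order, any pairwise separated subfamily of the chosen trade-offs is a cascade. By Lemma 2, at most $\tau$ bags meet all the chosen trade-offs. Hence at most $h\tau$ schemas meet all of them.

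*One schema meets at most $8\tau$ of them.* List those that meet a given schema in the order above. The union of any two is connected and $F$-free. Both ends of the earlier one are tops of this union, so they are its only tops. Thus each end of the later one lies below an end of the earlier one.

Orient the last pair arbitrarily and work backwards. In each pair, put second an end that is above the first end of the next pair. Some $F$-tame linear extension realizes this orientation, and in it the spans are pairwise disjoint. So the list has at most $8\tau$ members.

It follows that $|\Pi'|\le h\tau\cdot8\tau$. ∎

By Lemmas 7 and 8, a vector of the front is determined by two choices. The first is a set of at most $|F_1|+9\tau$ bag tuples, which also specifies $F$. The second is one of the orientations counted in Lemma 9. Since $|F_1|$ is bounded by a function of $\tau$, Theorem 3 follows. ∎

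### Proof of Theorem 4 (fixed queries)

Fix $F$, $\lambda$, the root, and the tuples at the other nodes of $F$. Replace the bag relations of those other nodes by the chosen tuples. Then process the nodes from the leaves upwards.

At a node $v$, delete each tuple that has no surviving match in some child. Label each remaining tuple with values for all preference attributes in the subtree of $v$. These come from the tuple itself and from the labels of its matches. If $v$ is not the root, group its tuples by the attributes shared with the parent, and keep in each group those with the $\lambda$-greatest label. The surviving matches of a tuple in any one child thus share a label, so labels are well defined.

Once a tuple at $v$ is fixed, its extensions into different child subtrees are independent and concern disjoint attributes. A combination of them is $\lambda$-greatest exactly when each part is. By induction, the join of the surviving tuples consists exactly of the answers that are $\lambda$-greatest for their root tuple and the fixed tuples.

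One pass takes time $\tilde O(N^h)$, and there are $O(N^{h(k-1)})$ passes. The root labels give $O(N^{hk})$ vectors of answers. By Theorem 1, they include the front; if that theorem gives an empty $F$, add any node to it. Every answer that is not best is dominated by a best one. So the front consists of the undominated root labels.

To find these, note that $u\succ t$ holds exactly when some nonempty $U\subseteq P$ satisfies two conditions:

- $u$ is greater than $t$ on every attribute of $U$;
- they agree on every preference attribute that is neither in $U$ nor below a member of $U$.

For one direction take $U=Top(Diff(u,t))$. For the other, the conditions force $Top(Diff(u,t))\subseteq U$.

For each $U$, group the vectors according to the second condition and test the first by orthogonal range searching [3]. This takes time $\tilde O(N^{hk})$ and solves FRONT.

For WINNOW, keep in each pass only the root tuples whose labels lie in the front, and list the remaining join. Only best answers appear, and each appears at least once. An answer appears at most once for each pair $(F,\lambda)$, hence $O(1)$ times. Sorting removes the duplicates.

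For USEFUL, let $D'$ be obtained by deleting the unmarked tuples of the given relation. A best answer of $D$ that uses a marked tuple is also best in $D'$. Conversely, a vector in both fronts belongs to such an answer. So it suffices to test whether $\mathrm{Fr}(D)$ and $\mathrm{Fr}(D')$ intersect. ∎

### Proof of Theorem 5 (output-sensitive evaluation)

Let $S$ be any finite set of vectors. Call $A\in P$ *relevant* for a tuple $t$ if some $s\in S$ agrees with $t$ on all ancestors of $A$. The set $Rel(t)$ of relevant attributes is closed under taking ancestors.

**Lemma 10.** *Let $t$ be uncovered. If $u.A>t.A$ for all $A\in Top(Diff(u,t))\cap Rel(t)$, then $u$ is uncovered.*

**Proof.** For a vector $x$, let $x^\circ$ be obtained by setting all attributes outside $Rel(t)$ to 0. Closure under ancestors gives

$$Top(Diff(x^\circ,y^\circ))=Top(Diff(x,y))\cap Rel(t).$$

Suppose $s\succeq u$ for some $s\in S$. Then $s^\circ\succeq u^\circ\succeq t^\circ$, so $s^\circ\succeq t^\circ$.

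Since $t$ is uncovered, some top $A$ of $Diff(s,t)$ has $s.A<t.A$. The vectors $s$ and $t$ agree on the ancestors of $A$, so $A\in Rel(t)$. This contradicts $s^\circ\succeq t^\circ$. ∎

**Lemma 11.** *For every answer $t$ there are at most $36\sigma$ hints that agree with $t$ such that every connected set avoiding the hinted attributes has at most one top in $Rel(t)$.*

**Proof.** Put $U=Rel(t)$. We may assume $U\neq\emptyset$. Call a member of $U$ a *bottom* if it is above no member of $U$. List the bottoms in the left-to-right order of the syntax tree. For $A\in U$, let $I(A)$ be the nonempty set of bottoms equal to or below $A$.

We claim that $I(A)$ is an interval of this list. If $A$ is a bottom, it is a singleton. Otherwise, let $Y_1,Y_2,Y_3$ be bottoms in this order with $A\to Y_1$ and $A\to Y_3$. The least common ancestor $w$ of $A$ and $Y_3$ in the syntax tree is labeled $\&$. The leaf $Y_2$ lies between $A$ and $Y_3$, so it is a descendant of $w$. It lies under the same child of $w$ as $Y_3$, since otherwise $Y_2\to Y_3$. Hence $A\to Y_2$, which proves the claim.

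If $A\to B$ in $U$, then $I(B)\subseteq I(A)$. So attributes with disjoint intervals are incomparable.

Form a tree from $T$ and the path of bottoms, joined by one edge. For every connected set $C$ with exactly two tops $A,B$ in $U$, take the subgraph $T(C)\cup I(A)\cup I(B)$. It has at most three components.

Suppose the subgraphs of $C_1,\dots,C_r$ are pairwise disjoint. Then these sets are separated, and their $2r$ tops in $U$ are pairwise incomparable. If an attribute of $C_j$ were above one of these $2r$ attributes, then so would be a top of $C_j$. That top would lie in $U$, which is impossible. Thus the sets form a level family, and $r\le\sigma$.

By Fact A, at most $18\sigma$ vertices meet all the subgraphs. For each chosen node of $T$, take the bag tuple of $t$ as a hint. For each chosen bottom $Y$, take two hints. One is the tuple of $t$ in a bag containing $Y$. The other is the restriction of $t$ to the ancestors of $Y$, which is a hint because $Y$ is relevant.

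Every connected set with exactly two tops in $U$ now contains a hinted attribute. By Lemma 3, so does every connected set with at least two. ∎

**Lemma 12.** *For every $D$ and $S$, Algorithm 2 returns true if and only if an uncovered answer exists.*

**Proof.** The algorithm returns *true* only after finding such an answer. We prove the converse.

The *signature* of an answer $t$ lists one entry for each $A\in P$, in the order $\lambda$. The entry is $t.A$ if $A\in Rel(t)$, and $-\infty$ otherwise. We need the following observation.

$(*)$ If $u$ agrees with $t$ on all members of $Rel(t)$ that precede $A$, then $Rel(u)$ and $Rel(t)$ coincide up to and including $A$.

This follows by induction along $\lambda$. An attribute with an ancestor that is irrelevant for both tuples is irrelevant for both. Otherwise all its ancestors are relevant for $t$, and the tuples agree on them.

Let $t$ be an uncovered answer with the lexicographically greatest signature. Run the scan with the hints of Lemma 11. We show by induction that $t$ remains in $Q(D')$ and that the selected attributes are exactly the members of $Rel(t)$ scanned so far.

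Assume this holds when the scan reaches $A$. Then $A$ is selected exactly when $A\in Rel(t)$. Suppose it is selected and some $u'\in Q(D')$ has $u'.A>t.A$. Let $C$ be the component of $Diff(u',t)$ containing $A$. By Lemma 1(1), the tuple $u$ equal to $u'$ on $C$ and to $t$ elsewhere is an answer.

The set $C$ avoids the hinted attributes and those selected earlier. The latter include all ancestors of $A$. So $A$ is a top of $C$, and by Lemma 11 it is the only top of $C$ in $Rel(t)$. By Lemma 10, $u$ is uncovered.

By $(*)$, the signatures of $u$ and $t$ agree before $A$, and that of $u$ is greater at $A$. This contradicts the choice of $t$. Hence $A$ is fixed to $t.A$, and the induction continues.

The answer taken in step 3 agrees with $t$ on $Rel(t)$. By Lemma 10, it is uncovered. ∎

Now start with $S=\emptyset$. While an uncovered answer exists, find the $\lambda$-greatest vector of such an answer and add it to $S$. To find this vector, scan $P$ in the order $\lambda$. Fix each attribute to the largest value for which Algorithm 2, run on the correspondingly restricted database, returns *true*. This takes at most $|P|N$ calls.

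The vector found is new, because it is uncovered. It belongs to the front, because an answer dominating it would be uncovered and lexicographically greater. At termination, every best answer $t$ has $s\succeq t$ for some $s\in S$. As $s$ is the vector of an answer, it equals the vector of $t$. Thus $S=\mathrm{Fr}(D)$.

If the bag relations have $M$ tuples in total, a call of Algorithm 2 tries at most $(M+|P||S|+1)^{36k}$ sets of hints. With semijoins on the bag relations, each set takes time polynomial in $\|D\|^h+|S|$. This proves the bound for FRONT. For WINNOW, fix each vector of the front in turn and list the resulting join. ∎

### Proof of Corollary 1 (polynomial time)

If $\tau$ is bounded, Theorem 3 bounds the front by a polynomial. Since $\sigma\le\tau$, Theorem 5 then computes it in polynomial time. So 1 implies 3, and clearly 3 implies 2. If $\tau$ is unbounded, the databases of Theorem 2 violate every fixed polynomial bound. So 2 implies 1. ∎

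### A construction for the hardness proofs

Let $q$ be connected and transparent, and let $C_1,\dots,C_k$ be a cascade with $k\ge2$. Choose distinct tops $A_i,B_i\in C_i$ of $C_i\cup\dots\cup C_k$. For integers $v$ and $l\le r$, define two points of the plane:

$$pt(v)=(2v,\,-2v),\qquad box(l,r)=(2r+1,\,-2l+1).$$

They differ in both coordinates. The second is greater in both exactly when $l\le v\le r$.

The construction takes a sequence of *groups*, numbered $g=1,2,\dots$. Group $g$ has nonempty lists $L_{g,1},\dots,L_{g,k}$ of such points. Let $\ell$ be the total length of all lists. The first groups are *target groups*, and their lists contain only points $pt(v)$. The others are *blocker groups*, and their last lists contain only points $box(l,r)$.

A *choice* is a sequence $z=(g,p_1,\dots,p_k)$ with $p_i\in L_{g,i}$. It is a *target* or a *blocker* according to its group. Its *base* $b(z)$ is the tuple with $(A_i,B_i)=p_i$ for all $i$ and 0 elsewhere. A target $y$ is *blocked* if $b(z)\succ b(y)$ for some blocker $z$.

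**Lemma 13.** *There is a database with at most $m\ell$ tuples, constructible in time $O(\ell)$ for fixed $q$, whose answers correspond one-to-one to the choices. Each of its tuples determines its group. Some target is a best answer if and only if some target is not blocked.*

**Proof.** Define the *tag* of a choice $z$ on an attribute $X$ as follows. If $X$ is not a join attribute, the tag is 0. Otherwise it is $g(\ell+1)+j$. Here $j$ is the position of $p_i$ in $L_{g,i}$ if $X\in C_i$, and $j=0$ if $X$ lies outside the cascade. All tags are nonnegative and smaller than $H=(\ell+1)^2$.

Put $t_z=H\cdot b(z)+tag(z)$, and let each relation consist of the projections of these tuples. A schema meets at most one $C_i$. Its projection therefore depends only on $g$ and at most one $p_i$, which gives the size and time bounds.

Since $q$ is connected and $m\ge2$, every schema has a join attribute. So every tuple determines its group, and the tuples that form an answer share one group. Since $C_i$ is connected, the schemas that meet it are linked through join attributes in $C_i$. Their tags force a common $p_i$. The answers are thus exactly the tuples $t_z$.

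We need two properties.

(a) *If $t_z\succeq t_y$, then $b(z)\succeq b(y)$.* Let $A$ be a top of $Diff(b(z),b(y))$. The bases agree on the ancestors of $A$. By transparency, these are not join attributes, so $t_z$ and $t_y$ agree on them too. Hence $A$ is a top of $Diff(t_z,t_y)$, and $t_z.A>t_y.A$. Since tags are smaller than $H$, this gives $b(z).A>b(y).A$.

(b) *If $b(z)\succ b(y)$ and $z$ belongs to a later group than $y$, then $t_z\succ t_y$.* The vectors differ because the bases do. Let $A$ be a top of $Diff(t_z,t_y)$. The bases agree on the ancestors of $A$, so $b(z).A\ge b(y).A$. The tag of $z$ on $A$ is also at least that of $y$. Hence $t_z.A>t_y.A$.

By (b), a blocked target is not best. Conversely, let $y$ be a target that is not blocked, and take a best answer $t_z\succeq t_y$. By (a), $b(z)\succeq b(y)$. If $z$ were a blocker, the bases would differ on $A_k$ by parity, and $y$ would be blocked. So $z$ is a target. ∎

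If all targets are blocked, $\mathrm{OUT}$ is at most the number of blockers. We can therefore run an output-sensitive algorithm with the time limit that corresponds to this number. An unblocked target exists exactly when the algorithm exceeds the limit or outputs a target. We call this a *timed run*.

### Proof of Theorem 6 (output-polynomial time)

*1 implies 2.* If the treewidth is at most a constant $w$, a decomposition with bags of at most $w+1$ attributes can be found in polynomial time [5]. Its width in our sense is at most $w+1$. Apply Theorem 5.

*2 implies 3.* This is immediate.

*3 implies 1.* The join is empty exactly when the winnow is. Running the algorithm with the time limit for $\mathrm{OUT}=0$ therefore decides emptiness in fixed-parameter time. By Fact C, the treewidth is bounded.

Suppose $\sigma$ is unbounded. We solve the W[1]-complete problem of deciding whether a graph on $\{1,\dots,n\}$ has a clique of size $k\ge2$. Enumerate the class until a query with a level family $C_1,\dots,C_k$ appears. This takes time that depends only on $k$. Choose all $A_i,B_i$ among the tops of the whole union, and build these groups:

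- one target group, in which every list is $pt(1),\dots,pt(n)$;
- one blocker group for each $i<j$ and each ordered pair $(v,v')$ of equal or non-adjacent vertices. Its lists are singletons: $box(v,v)$ at position $i$, $box(v',v')$ at position $j$, and $box(1,n)$ elsewhere.

The $2k$ chosen attributes are pairwise incomparable, so bases are compared coordinatewise. A target $(pt(v_1),\dots,pt(v_k))$ is therefore blocked exactly when two of its vertices are equal or non-adjacent. So an unblocked target exists exactly when the graph has a $k$-clique.

There are at most $k^2n^2$ blockers, and $\ell=O(k^3n^2)$. By Lemma 13, a timed run decides the instance in time $f'(k)\,n^{O(1)}$ for a computable function $f'$. This contradicts FPT $\ne$ W[1]. ∎

### Proof of Theorem 7 (hardness of fixed queries)

For any cascade, the following holds.

$(**)$ The base with points $pt(v_1),\dots,pt(v_{k-1}),box(l,r)$ dominates the base with points $pt(w_1),\dots,pt(w_k)$ exactly when $v_i=w_i$ for all $i<k$ and $l\le w_k\le r$.

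Indeed, let $i$ be the first position at which the points differ. Then $A_i$ and $B_i$ are both tops of the difference. If $i<k$, they change in opposite directions. If $i=k$, they are the only differing attributes.

*Part 1.* Use a cascade of length 2. Take a graph on $\{1,\dots,n\}$ with $e$ edges and no isolated vertices, and build these groups:

- for each vertex $x$, a target group in which both lists consist of the points $pt(v)$ for the neighbors $v$ of $x$;
- for each vertex $v$ and each maximal interval $[l,r]$ of vertices not adjacent to $v$, counting $v$ itself, a blocker group with the singleton lists $pt(v)$ and $box(l,r)$.

A vertex $v$ contributes at most $\deg(v)+1$ intervals. So $\ell$ and the number of blockers are both $O(e)$.

By $(**)$, the target $(pt(v),pt(w))$ in the group of $x$ is unblocked exactly when $v$ and $w$ are adjacent. This happens exactly when $x,v,w$ form a triangle. A timed run therefore detects a triangle in time $O(e^\alpha)$.

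*Part 2.* Use a cascade of length $k=\tau$, and number the vectors of each set from 1 to $n$. Build one target group, in which every list is $pt(1),\dots,pt(n)$.

Build a blocker group for each coordinate at which every set has a vector with entry 1. Its $i$-th list has one point for each vector $v$ of the $i$-th set with entry 1 there. This point is $pt(v)$ if $i<k$, and $box(v,v)$ if $i=k$.

By $(**)$, a target is blocked exactly when its $k$ vectors have a common entry 1. In any one relation, mark the tuples of the target group. By Lemma 13, the answer to USEFUL is positive exactly when the instance of $k$-Orthogonal Vectors has a solution. The database has $O(n\delta)$ tuples, which gives the stated time. ∎
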